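# In a Copying Model, Audience Size and Not Population Size Sets the Time Needed to Tell Contagion from Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalizi and Thomas suggested testing for contagion without looking at the network, so that latent homophily cannot confound the result. They left open how much power such a test can have. We work this out for one large population in which everyone, at each wave, copies a friend with probability $\beta$. Tests must hold their level whenever individual histories are independent and identically distributed, however ties were formed. The population grows with the number of waves held fixed.

Suppose each person names one friend, in-degrees are at most logarithmic, short cycles are rare, and initial choices are independent. If the average person's friend is named by at most $\Delta$ people, the worst-case number of waves needed is $(c(\beta)+o(1))\log\Delta$ as $\Delta\to\infty$, for an explicit $c(\beta)$. Below this threshold there are networks on which no test does asymptotically better than chance, even if it sees the network. Above it, a test using only the histogram of histories has power tending to one. For bounded in-degrees we find the exact limiting power against weak, unbiased imitation. Finally, in equilibrium on undirected networks of bounded degree, a number of waves independent of population size suffices, even when latent traits affect both ties and behavior.

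## 1 Introduction: "If everyone keeps changing, why does the town stay the same?"

Suppose that Mara tends to wear today what her friend Nell wore yesterday, and that the rest of their town behaves likewise. A clerk records what everyone wears, without knowing who is friends with whom. When a fashion passes from Nell to Mara, both of their records change, but the town's total does not. The clerk will find that individual changes cancel unusually well.

Could homophily do the same? People who choose friends like themselves may have any number of private reasons to change. But if they are independent draws from a population, their changes cancel only as well as chance allows. Sorting them into friendships does nothing to the totals.

Shalizi and Thomas (2011) showed that latent homophily confounds contagion once we condition on social ties. In their §4.1, following a suggestion of Spirtes and Scheines, they proposed ignoring the ties and predicting one random half of the population from the other. They expected the power of this *random-halves test* to be positive, though perhaps very low. Our goal is to find how far the proposal can be taken, in a version of their own imitation model.

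Section 2 shows that, under regularity conditions, all the available power comes from statistics that vary *less* than they would among independent people. Section 3 turns this into lower bounds for networks in which each person names one friend. With two waves of unbiased copying on a typical uniformly random such network, no 5% test has limiting power above 8.1%. Opinion leaders make matters worse: with $\Delta$ followers each, they hide contagion for about $c(\beta)\log\Delta$ waves, which is $2\log_2\Delta$ when $\beta\ge1/2$.

Section 4 gives a test that attains this threshold, and another for undirected networks of bounded degree. Neither needs the number of waves to grow with the population. Section 5 discusses the limits of these results.

### 1.1 Notation, Models, Conventions

There are $n$ people and $T$ waves. Person $i$ has behavior $Y_i(t)\in\{-1,1\}$ and *history* $Y_i\in\{-1,1\}^T$. The *histogram* $N$ counts the people with each history, and $\hat F=N/n$. For a set of waves $S$, we write $Y_i^S=\prod_{t\in S}Y_i(t)$, and $S+1$ for the translate of $S$.

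In a **no-contagion model**, latent traits $X_1,\dots,X_n$ are i.i.d. Each history is drawn independently from a law depending only on its owner's trait, and the network is any randomized function of all the traits. The histories are then i.i.d. from some unrestricted law $F$.

A test is **valid** if it rejects with probability at most $\alpha\in(0,1)$ under every such model. It is then also valid under mixtures of them, and so under population-wide common causes. A test of size $\alpha+o(1)$ can be made valid by randomization, without changing its limiting power. We write $\pi_n$ for the greatest power of a valid test against a given alternative.

In the **copying model**, everyone updates simultaneously and independently. With probability $\beta\in(0,1)$, a person copies the previous behavior of a uniformly chosen friend. Otherwise they make a fresh, independent choice. The means of fresh choices lie in $[-\bar\theta,\bar\theta]$, for a fixed $\bar\theta<1$. When they are all zero the model is *unbiased*. This is the noisy voter model of Shalizi and Thomas's §3.1, except that they update one person at a time. Names are assigned to the nodes uniformly at random.

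Throughout, $n\to\infty$ first, with the other parameters fixed. We use two published results.

* **Anderson's inequality** (Anderson, 1955). If $G$ is a centered Gaussian vector and $K=-K$ is convex, then $\Pr(G+v\in K)\le\Pr(G\in K)$ for every $v$.
* **The dependency-graph central limit theorem** (a special case of Janson, 1988, Theorem 2). Take $n$ uniformly bounded vectors of fixed dimension, with a dependency graph whose degree is at most a power of $\log n$. Their centered sum divided by $\sqrt n$ is asymptotically Gaussian whenever its covariance converges.

## 2 How Much Power Survives Latent Homophily

Most responses to the confounding of homophily and contagion add assumptions. Ver Steeg and Galstyan (2013) obtain tests when each person follows a time-homogeneous Markov chain given their trait. McFowland and Shalizi (2023) use network models in which latent positions can be recovered. Egami and Tchetgen Tchetgen (2024) require negative controls, and Clark (2026) bounds the strength of the confounding. The attraction of the random-halves proposal is that its null hypothesis needs none of this. We know of no earlier calculation of its power.

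The question is how far an exchangeable law lies from the mixtures of i.i.d. laws. Finite de Finetti theorems (Diaconis and Freedman, 1980) address this for small subsets of the population, whereas we observe all of it. Two recent papers are closer. Han and Niles-Weed (2024) compare a randomly permuted sample with its i.i.d. counterpart. Petrillo (2026) determines when a stationary linear Hawkes process is a Cox process, and constructs consistent tests of the Cox hypothesis.

Variances have long been used to study social interactions (Glaeser, Sacerdote and Scheinkman, 1996; Graham, 2008). That work looks for excess variance, which an unrestricted common cause can also supply. We look for a fit that is too good, as Fisher (1936) did with Mendel's data. The least favorable distribution used below is a multivariate form of Lehmann and Stein's (1948) for a normal variance with unknown mean.

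### 2.1 The Network Adds Nothing

**Lemma 1.** *Suppose that under the alternative the histories are exchangeable, and every array of histories has positive probability. Then every valid test is matched in power by a valid test using only $N$.*

*Proof.* Let $\phi(A,Y)$ be the rejection probability, where $A$ is the network. Put $\psi(y)=E[\phi(A,Y)\mid Y=y]$, computed under the alternative. The two tests have equal power.

Given $F$, draw the $X_i$ i.i.d. from $F$ and set $Y_i=X_i$. Draw $A$ from the alternative's conditional law of the network given the histories $(X_1,\dots,X_n)$. This is a no-contagion model, in which $\phi$ rejects with probability $E_F\psi$. So $\psi$ is valid. Averaging $\psi$ over permutations of the people changes neither its size nor its power. ∎

An upper bound on $\pi_n$ therefore applies to every valid version of the random-halves test, and also to every valid test that uses the ties.

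### 2.2 The Argument from Missing Variance

We first make the clerk's reasoning precise.

**Lemma 2.** *Let the histories be i.i.d. from $F_n\to F$, and let $\Gamma$ be a vector-valued map, continuously differentiable near $F$. Let $G$ be the Gaussian limit of $\sqrt n(\Gamma(\hat F)-\Gamma(F_n))$. For every compact convex $K=-K$,*
$$\limsup_n\Pr(\sqrt n\,\Gamma(\hat F)\in K)\le\Pr(G\in K).$$
*The same bound holds for data-dependent sets converging in probability to $K$.*

*Proof.* The limit $G$ exists by the delta method. Pass to a subsequence on which $\sqrt n\,\Gamma(F_n)$ either diverges or converges to some $v$. In the first case the probability tends to zero. In the second its upper limit is at most $\Pr(G+v\in K)$, and Anderson's inequality applies. For data-dependent sets, apply this to closed neighborhoods of $K$ and shrink them. ∎

The set of laws $F$ is compact, so checking convergent sequences $F_n$ is enough to show that a test has size at most $\alpha+o(1)$.

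For a lower bound we must also exclude tests that exploit fine arithmetic features of the counts. Call a sequence of histograms *smooth* if
$$\lim_{\delta\to0}\ \limsup_n\ \max_{|v|\le\delta\sqrt n} d_{TV}(N+v,N)=0,$$
where $v$ ranges over integer vectors with sum zero. By the local limit theorem, multinomial histograms whose cell probabilities are uniformly bounded away from zero are smooth, and so are their mixtures. The next lemma is a familiar device (compare Davis and McDonald, 1995).

**Lemma 3.** *If $N$ and $N'$ are smooth, and $(N-nF)/\sqrt n$ and $(N'-nF)/\sqrt n$ have the same weak limit, then $d_{TV}(N,N')\to0$.*

*Proof.* Couple them so that $|N-N'|=o_P(\sqrt n)$. Let $H$ be an independent vector with sum zero, whose first $2^T-1$ coordinates are uniform on $\{1,\dots,\lfloor\delta\sqrt n\rfloor\}^{2^T-1}$. For each $\delta$ we have $d_{TV}(N+H,N'+H)\to0$, since the two boxes almost coincide. By smoothness, adding $H$ changes each law arbitrarily little when $\delta$ is small. ∎

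Now let $F$ have full support. Let $e$ be the vector of functions in an orthonormal basis for the mean-zero subspace of $L^2(F)$, and put $U=n^{-1/2}\sum_i e(Y_i)$. For independent draws from $F$, its covariance is the identity $I$.

**Theorem 1.** *Suppose that, under an alternative as in Lemma 1, $N$ is smooth and $U\Rightarrow\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Sigma$ that are less than one. If $r=0$, then $\pi_n\to\pi:=\alpha$. Otherwise, with $\xi_l$ independent standard Gaussians,*
$$\pi_n\to\pi:=\Pr\Big(\sum_l(1-\lambda_l)\xi_l^2\le q\Big),\quad\text{where}\quad\Pr\Big(\sum_l(\lambda_l^{-1}-1)\xi_l^2\le q\Big)=\alpha .$$

*Proof.* Rotate $e$ so that $\Sigma$ is diagonal, with $\lambda_1,\dots,\lambda_r$ first.

*No test does better.* Draw $\zeta\sim\mathcal N(0,(\Sigma-I)_+)$, replacing it by zero if $|\zeta|>n^{1/4}$. Then draw the histories i.i.d. with density $1+\zeta\cdot e/\sqrt n$ relative to $F$. Call this mixture $Q_n$. Under $Q_n$ the histogram is smooth, and $U\Rightarrow\mathcal N(0,I+(\Sigma-I)_+)$. The density of $\mathcal N(0,\Sigma)$ relative to this limit is
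$$R(u)=\prod_{l\le r}\lambda_l^{-1/2}\exp\{-\tfrac12(\lambda_l^{-1}-1)u_l^2\}.$$

This function is bounded and Lipschitz. Hence $E_{Q_n}R(U)\to1$, and under the law proportional to $R(U)\,dQ_n$ the histogram is smooth and $U\Rightarrow\mathcal N(0,\Sigma)$. By Lemma 3, this law for $N$ is within $o(1)$ of the alternative's. Every valid test $\psi(N)$ has $E_{Q_n}\psi\le\alpha$, so for any $\kappa\ge0$ its power is
$$E_{Q_n}[\psi R]+o(1)\le\kappa\alpha+E_{Q_n}(R-\kappa)_++o(1).$$
Take $\kappa$ to be the level-$\alpha$ Neyman–Pearson threshold for the two Gaussian limits. The right side then tends to $\pi$.

*The bound is attained.* The case $r=0$ is trivial. Otherwise, reject when $|\hat F-F|\le n^{-1/4}$ and $\sum_{l\le r}(\lambda_l^{-1}-1)U_l^2\le q$. The power tends to $\pi$. Along null laws converging to anything but $F$, the first condition fails with probability tending to one. Along null laws converging to $F$, Lemma 2 bounds the limiting rejection probability by $\alpha$. ∎

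A useful summary of the missing variance is $J=\sum_{l\le r}(1-\lambda_l)^2$. If $J\le1/4$, every $\lambda_l$ is at least $1/2$. The Kullback–Leibler divergence between the two Gaussian limits is then $\frac12\sum_l(\lambda_l-1-\log\lambda_l)\le J/2$, and Pinsker's inequality gives
$$\pi\le\alpha+\tfrac12\sqrt J. \tag{1}$$

Suppose instead that $\max_l(1-\lambda_l)\to0$ while $J\to J_\infty\in(0,\infty)$. Both quadratic forms in the theorem are then asymptotically normal with variance $2J_\infty$, and their means differ by $J_\infty+o(1)$. So
$$\pi\to\Phi\big(\sqrt{J_\infty/2}-z_\alpha\big), \tag{2}$$
where $\Phi$ is the standard normal distribution function and $\Phi(-z_\alpha)=\alpha$.

## 3 How Opinion Leaders Make Contagion Look Like Independence

### 3.1 The Nomination Model

As in Shalizi and Thomas's §2.2, let each person $i$ name one friend $p(i)$. Let $w_j$ be the number of people naming $j$. A *nomination network* is a sequence of such maps, one for each $n$, such that for large $n$:

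* every $w_j$ is at most $\log n$;
* for each fixed $\ell$, at most $\log n$ people lie on cycles of length at most $\ell$.

Independent nominations with probabilities $O(1/n)$ meet these conditions with probability tending to one, whether or not they are homophilous. The network has *audience at most $\Delta$* if
$$\frac1n\sum_iw_{p(i)}=\frac1n\sum_jw_j^2\le\Delta .$$

Everyone chooses afresh at wave 1. Fresh choices at wave $t$ have a mean $\theta_t$, which is unknown and represents a common cause.

Let $h(x)=-x\log x-(1-x)\log(1-x)$. The ratio $h(x)/x$ is strictly decreasing. For $\beta<1/2$, let $u\in(0,1/2)$ be the unique solution of $h(u)/u=2\log(1/\beta)$. For $\beta\ge1/2$, let $u=1/2$. Put
$$c(\beta)=2/h(u).$$

**Theorem 2.** *Fix $\alpha$, $\beta$, $\bar\theta$ and $\eta\in(0,1)$. Below, $o(1)$ refers to integers $\Delta\to\infty$.*

*(a) For each $\Delta$ there is a nomination network with audience at most $\Delta$ on which, against unbiased copying observed for $T\le(1-\eta)c(\beta)\log\Delta$ waves, $\limsup_n\pi_n\le\alpha+o(1)$.*

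*(b) If $T\ge(1+\eta)c(\beta)\log\Delta$, there is a valid test, using only the histogram and the numbers $\alpha,\beta,\bar\theta,\eta,\Delta$, whose power has lower limit $1-o(1)$. This holds uniformly over nomination networks with audience at most $\Delta$ and over the $\theta_t$.*

**Theorem 3.** *Consider unbiased copying on a nomination network whose in-degrees are at most a constant $D$. As $\beta\to0$ with $T\beta^2\to x\in(0,\infty)$, both $\liminf_n\pi_n$ and $\limsup_n\pi_n$ converge to*
$$\Phi\Big(\sqrt{(e^x-1)/2}-z_\alpha\Big).$$

Thus 80% power at the 5% level takes about $2.6/\beta^2$ waves against weak imitation, and enlarging the population does not help. We prove Theorem 2(a) and Theorem 3 in this section, and Theorem 2(b) in Section 4.1.

### 3.2 Covariances of Patterns

Everyone has the same mean $\mu_t$ at wave $t$, with $\mu_1=\theta_1$ and $\mu_t=\beta\mu_{t-1}+(1-\beta)\theta_t$. Put
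$$\sigma_t=\sqrt{1-\mu_t^2},\qquad Z_i(t)=\frac{Y_i(t)-\mu_t}{\sigma_t},\qquad\beta_t=\beta\,\frac{\sigma_{t-1}}{\sigma_t}.$$
Given the earlier waves, $Z_i(t)$ has conditional mean $\beta_tZ_{p(i)}(t-1)$. Let $F$ be the product law with means $\mu_t$. The products $Z^S$, for nonempty $S$, form a basis of the kind used in Theorem 1. Write $U^S=n^{-1/2}\sum_iZ_i^S$.

Call $i$ *good* if $i,p(i),\dots,p^{2T}(i)$ are distinct. An ordered pair of distinct good people has *type* $(a,a')$ if $p^a(i)=p^{a'}(j)$, with $0\le a,a'<T$ and $a$ as small as possible. Passing to a subsequence, let $\nu_{aa'}$ be the limit of the number of such pairs divided by $n$.

**Lemma 4.** *On a nomination network with audience at most $\Delta$, the histogram is smooth and $EU^S\to0$. Any family of the $U^S$ whose covariances converge is asymptotically Gaussian. The covariance of $U^S$ and $U^{S'}$ tends to zero unless $S'$ is a translate of $S$. Moreover:*

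*(i) If $1\in S$ and $T\notin S$, the limiting covariance of $(U^S,U^{S+1})$ is*
$$\begin{pmatrix}1&b_S\\ b_S&1+\nu_{11}b_S^2\end{pmatrix},\qquad b_S=\prod_{t\in S}\beta_{t+1},\qquad \nu_{11}\le\Delta-1 .$$

*(ii) Suppose copying is unbiased and in-degrees are bounded. Let $S,S+1,\dots,S+m-1$ be all the translates within $\{1,\dots,T\}$ of a set containing 1, and put $b=\beta^{|S|}$. The corresponding block of $\Sigma$ is*
$$I+\sum_{a+a'\ge1}\nu_{aa'}\,b^{a+a'}L^a(L^\top)^{a'}, \tag{3}$$
*where $L$ is the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere. Also $\nu_{a0}=\nu_{0a}=1$ for $1\le a<T$.*

*Proof. Smoothness.* Call someone a loner if they never copy and are never copied. At least $n/2$ people have $w_j\le1$, and each of them is a loner with probability at least $(1-\beta)^{2T}$. Two of these events are independent unless one person names the other. By Chebyshev's inequality, a positive fraction of people are loners with probability tending to one. Given who copies when, the loners' histories are i.i.d. with full support, and independent of all other histories. So $N$ is conditionally a multinomial of size proportional to $n$, plus an independent vector, and is smooth.

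*Normality.* The value $Y_i(t)$ depends only on the randomness at the sites of its *line*, $\{(p^a(i),t-a):0\le a<t\}$. The histories therefore have a dependency graph whose degree is at most a power of $\log n$.

The number of people who are not good is also at most a power of $\log n$. They contribute $o(1)$ to the means and covariances of the $U^S$. The $T$ lines of a good person are disjoint, so that person's history has law $F$.

*Covariances.* Let $i\ne j$ be good. If the pair has no type, their histories are independent. If $p^a(i)=p^{a'}(j)$ and $p^r(i)=p^{r'}(j)$, with all four exponents below $T$, then $p^{a+r'}(i)=p^{r+a'}(i)$. Goodness gives $a-a'=r-r'$.

So for a pair of type $(a,a')$, the lines of $(i,t)$ and $(j,t')$ meet exactly when $t-a=t'-a'=s$ for some $s\ge1$. Conditioning on the value at the meeting site gives
$$EZ_i(t)Z_j(t')=\prod_{v=s+1}^{t}\beta_v\prod_{v=s+1}^{t'}\beta_v .$$
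Different meeting pairs of lines, and lines with no partner, use disjoint randomness. Hence $EZ_i^SZ_j^{S'}$ vanishes unless $S-a=S'-a'\subseteq\{1,\dots,T\}$. In that case it is the product of the factors just displayed.

Summing over pairs gives (3). For (i), the only types that contribute are $(1,0)$, $(0,1)$ and $(1,1)$. Finally, type $(a,0)$ means $j=p^a(i)$, so $\nu_{a0}=\nu_{0a}=1$, while $\nu_{11}=\lim n^{-1}\sum_jw_j(w_j-1)$. ∎

With two waves, $\Sigma$ consists of the block in (i) for $S=\{1\}$, and a 1 for $S=\{1,2\}$. Exactly one eigenvalue $\lambda$ is below one. So the best power does exceed the level, as Shalizi and Thomas expected.

The margin is small. In the proof of Theorem 1 we have $R\le\lambda^{-1/2}$, so $\pi\le\alpha\lambda^{-1/2}$. Typical uniformly random nominations have $\nu_{11}=1$, and unbiased copying then gives
$$\pi\le\alpha\,\frac{\beta+\sqrt{4+\beta^2}}2<1.62\,\alpha .$$

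### 3.3 A Ring of Leaders

*Proof of Theorem 2(a).* Put $\lfloor n/\Delta\rfloor$ leaders on one directed cycle, and let each also be named by $\Delta-1$ followers whom nobody names. Insert the fewer than $\Delta$ remaining people into the cycle; they do not affect any limit. This is a nomination network with audience at most $\Delta$.

After one step everyone is on the cycle, where $p$ is injective. So $\nu_{aa'}=0$ when $a,a'\ge2$. A pair of type $(a,1)$, with $a\ge1$, arises by choosing $j\ne p^{a-1}(i)$ among those naming $p^a(i)$. So $\nu_{a1}=\nu_{1a}=\Delta-1$.

Put $B=\sum_{a\ge1}b^aL^a$ and $\gamma=(\Delta-1)(1-\beta^2)$. The block (3), less the identity, is
$$B+B^\top+(\Delta-1)B(I-b^2LL^\top)B^\top\ \succeq\ B+B^\top+\gamma BB^\top .$$
The term $B+B^\top$ comes from imitation along chains, and is the source of the missing variance. The last term comes from the resemblance among followers of one leader, and puts variance back.

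The right side equals $\gamma(B+I/\gamma)(B+I/\gamma)^\top-I/\gamma$, so its eigenvalues are at least $-1/\gamma$. They are also at least $-2\|B\|\ge-2b/(1-\beta)$. Thus $\Sigma$ is nonsingular for large $\Delta$. The sets of size $k$ account for $\binom Tk$ eigenvalues, so
$$J\le C_\beta\sum_{k=1}^T\binom Tk\min(\beta^k,1/\Delta)^2 \tag{4}$$
for a constant $C_\beta$. The sum increases with $T$, so we may take $T=\lfloor(1-\eta)c(\beta)\log\Delta\rfloor$.

If $\beta\ge1/2$, the sum is at most $2^T\Delta^{-2}\le\Delta^{-2\eta}$.

If $\beta<1/2$, choose $u'\in(u,1/2)$ with $(1-\eta)h(u')\le(1-\eta/2)h(u)$. The terms with $k\le u'T$ total at most $e^{Th(u')}\Delta^{-2}\le\Delta^{-\eta}$. For $k>u'T$,
$$\binom Tk\beta^{2k}\le e^{Th(k/T)}\beta^{2k}\le\exp\Big\{-k\Big(\frac{h(u)}u-\frac{h(u')}{u'}\Big)\Big\},$$
and these terms total $o(1)$ as well.

In both cases $J\to0$, and (1) completes the proof. ∎

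### 3.4 Weak Imitation

*Proof of Theorem 3.* Work along any subsequence on which the $\nu_{aa'}$ exist. We have $\nu_{aa'}\le D^{a+a'}$. Once $D\beta\le1/2$, the block (3) therefore differs from $I+b(L+L^\top)$ by at most $8D^2b^2$ in operator norm. In particular $\|\Sigma-I\|\to0$.

The spectrum of $b(L+L^\top)$ is symmetric about zero, and its squares sum to $2(m-1)b^2$. The squares of its negative eigenvalues thus sum to $(m-1)b^2$. Summing $m-1$ over the blocks with $|S|=k$ counts the $k$-sets that omit $T$. Without the error terms, then, $J$ would be
$$\sum_{k\ge1}\binom{T-1}k\beta^{2k}=(1+\beta^2)^{T-1}-1\ \longrightarrow\ e^x-1 .$$

By Weyl's inequality, the error terms change $\sqrt J$ by at most
$$8D^2\Big(\sum_{k\ge1}\binom Tk\beta^{4k}\Big)^{1/2}=8D^2\big((1+\beta^4)^T-1\big)^{1/2}\ \longrightarrow\ 0 .$$
These estimates do not depend on the subsequence, and (2) gives the result. ∎

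## 4 Constructive Results

The test in Theorem 1 needs to know $F$ and $\Sigma$. We now give two explicit tests which need neither.

### 4.1 A Test That Meets the Lower Bound

The idea is to compare each pattern of behavior with the same pattern one wave later. Each comparison shows very little missing variance, but there are exponentially many patterns.

*Proof of Theorem 2(b).* Discard waves so that $T=\lceil(1+\eta)c(\beta)\log\Delta\rceil$. Choose $u''\in(0,u)$ with $(1+\eta)h(u'')>h(u)$. Put $k=\lfloor u''T\rfloor$, which is at least 2 for large $\Delta$. Let $\mathcal S$ be the family of $k$-sets that contain 1 and omit $T$.

*The test.* For $S\in\mathcal S$, define
$$\epsilon_S=\frac1{1+\Delta b_S},\qquad d_S=\epsilon_Sb_S,\qquad f_S=\frac{Z^S-\epsilon_SZ^{S+1}}{\sqrt{1+\epsilon_S^2}},\qquad K=\sum_{S\in\mathcal S}d_S^2 .$$
These depend on unknown quantities only through the $\mu_t$. Hats will indicate that the $\mu_t$ have been replaced by sample means. Put $W_S=n^{-1/2}\sum_i\hat f_S(Y_i)$, and let $\mathcal P$ be the compact set of product laws with means in $[-\bar\theta,\bar\theta]$. We reject when $\hat F$ is within $n^{-1/4}$ of $\mathcal P$ and
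$$\sum_{S\in\mathcal S}\hat d_S(W_S^2-1)\le-\sqrt{2\hat K/\alpha}. \tag{5}$$

*Estimating the means is harmless.* We can write $W_S=\sqrt n\,\Gamma_S(\hat F)$, where $\Gamma_S$ is smooth near $\mathcal P$ and zero on $\mathcal P$. At a product law, the derivative of $EZ^S$ with respect to the value substituted for $\mu_t$, $t\in S$, is a combination of $EZ^S$ and $EZ^{S\setminus\{t\}}$. Both vanish, since $k\ge2$. The same holds for $S+1$, and derivatives of $\epsilon_S$ multiply expectations that are zero. So the derivative of $\Gamma_S$ at such a law is integration against $f_S$.

*Size.* Let null laws converge to $F'$. If $F'\notin\mathcal P$, the rejection probability tends to zero. If $F'\in\mathcal P$, the $f_S$ are orthonormal in $L^2(F')$, since the sets $S$ and $S+1$ are all distinct. The region (5) is a centered ellipsoid or is empty, so Lemma 2 lets us replace the $W_S$ by independent standard Gaussians. The left side of (5) then has mean zero and variance $2K$, and Chebyshev's inequality gives the bound $\alpha$.

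*Power.* Under copying, $F\in\mathcal P$, and the proof of Lemma 4 shows that $\hat F-F$ is of order $n^{-1/2}$ up to powers of $\log n$. So the first rejection condition holds with probability tending to one, and
$$W_S=\frac{U^S-\epsilon_SU^{S+1}}{\sqrt{1+\epsilon_S^2}}+o_P(1).$$

No two members of $\mathcal S$ are translates of each other. By Lemma 4, along subsequences the $W_S$ converge to independent centered Gaussians with variances
$$1-\frac{2d_S-\nu_{11}d_S^2}{1+\epsilon_S^2}\le1-\frac{d_S}2,$$
where we used $\nu_{11}d_S\le1$ and $\epsilon_S\le1$. The limit of the left side of (5) has mean at most $-K/2$ and variance at most $2K$. For $K>8/\alpha$, the limiting probability of failing to reject is therefore at most
$$2\big(\sqrt K/2-\sqrt{2/\alpha}\big)^{-2}.$$
It remains to show that $K\to\infty$ uniformly in the $\theta_t$.

We have $\log b_S=k\log\beta+\sum_{t\in S}\log(\sigma_t/\sigma_{t+1})$. The summands are bounded in terms of $\bar\theta$, and their sum over $2\le t<T$ telescopes. For a uniformly random $S\in\mathcal S$, the sum thus has mean $O(1)$ and variance $O(T)$. At least half of the sets consequently have $b_S\ge\beta^ke^{-O(\sqrt T)}$.

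Since $d_S\ge\frac12\min(b_S,1/\Delta)$ and $|\mathcal S|=\binom{T-2}{k-1}=e^{Th(u'')+o(T)}$,
$$\frac{\log K}T\ \ge\ h(u'')-\max\Big\{2u''\log\frac1\beta,\ \frac{h(u)}{1+\eta}\Big\}-o(1).$$
The first entry of the maximum is below $h(u'')$, because $h(u'')/u''>h(u)/u\ge2\log(1/\beta)$. The second is below $h(u'')$ by the choice of $u''$. So $K$ grows exponentially in $T$. ∎

### 4.2 Mutual Ties and Latent Traits

The nomination model has almost no short cycles, starts from independent choices, and gives traits no effect on behavior. None of these features is needed for a bounded number of waves to suffice.

Let the network now be undirected. Let person $i$'s fresh choices have a mean $\theta_i\in[-\bar\theta,\bar\theta]$, constant in time. We condition on the network and the $\theta_i$, so both may have been generated from latent traits in any way at all. We observe the process in its stationary regime. Homophily, contagion and the direct effect of traits can now all be present together.

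**Theorem 4.** *Fix $\alpha$, $\bar\theta$, $D$ and $0<\beta_0\le\beta_1<1$. There are a finite $T$ and a valid test, using only the histogram, with the following property. Against the stationary copying model, for every $\beta\in[\beta_0,\beta_1]$, every sequence of undirected networks with degrees between 1 and $D$, and all values of the $\theta_i$, its power has lower limit at least $1-\alpha$.*

*Proof. The test.* Choose an integer $k$ with $D\beta_1^k\le1/3$, and put
$$\delta=\Big(\frac{\beta_0(1-\bar\theta^2)}{2D}\Big)^k,\qquad M=\Big\lceil\frac{800}{\alpha\delta^2}\Big\rceil .$$
Divide $T=2kM\ell$ waves into $M$ groups, each made of $2k$ blocks of $\ell$ waves. We choose $\ell$ below. If $t_1,\dots,t_{2k}$ are the next-to-last waves of the blocks in group $m$, define
$$f_m(y)=\prod_{l=1}^k\frac{y(t_{2l-1})-y(t_{2l})}2-\prod_{l=1}^k\frac{y(t_{2l-1}+1)-y(t_{2l}+1)}2 .$$

Let $f=(f_1,\dots,f_M)$ and $U=n^{-1/2}\sum_if(Y_i)$, and let $\hat V$ be the sample covariance matrix of the $f(Y_i)$. We reject when
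$$\|\hat V\|\le5\quad\text{and}\quad|U|^2\le\operatorname{tr}\hat V-M\delta/2 .$$

*Size.* Along convergent null laws, $\hat V$ converges in probability to some $V_0$. If $\|V_0\|>5$, the rejection probability tends to zero. Otherwise Lemma 2 and Chebyshev's inequality bound its upper limit by $2\operatorname{tr}(V_0^2)/(M\delta/2)^2\le200/(M\delta^2)\le\alpha$.

Under the alternative, stationarity gives $Ef(Y_i)=0$ for every $i$. We must compare the individual and aggregate covariances,
$$V=\frac1n\sum_iEf(Y_i)f(Y_i)^\top,\qquad\Sigma=EUU^\top .$$

*Independent blocks.* Suppose first that the blocks are independent copies of the stationary process. Then $V=vI$ and $\Sigma=sI$, with $v\le4$ and $s\ge0$.

Let $P$ be the transition matrix of simple random walk on the network. By reversibility, every column sum of every power of $P$ is at most $D$. Put
$$C_{ij}=\operatorname{Cov}(Y_i(t),Y_j(t)),\qquad G_{ij}=\operatorname{Cov}(Y_i(t+1),Y_j(t)).$$
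The update rule gives
$$G=\beta PC,\qquad C_{ij}=\beta\sum_lG_{il}P_{jl}=\beta^2(PCP^\top)_{ij}\quad(i\ne j).$$
Each $EY_i(t)$ is an average of the $\theta_j$, so $C_{ii}\ge1-\bar\theta^2$. If the smallest entry of $C$ were negative, it would be off the diagonal, and so at least $\beta^2$ times itself, which is impossible. Thus $C$ and $G$ have non-negative entries.

Write $\mathsf C=\sum_{i\ne j}C_{ij}^k$ and $\mathsf G=\sum_{i\ne j}G_{ij}^k$. Since $P_{ii}=0$, Jensen's inequality gives $\sum_iG_{ii}^k\le\mathsf C$. Applying it again,
$$\mathsf C\le\beta^k\sum_{i,l}G_{il}^k\sum_jP_{jl}\le\tfrac13(\mathsf G+\mathsf C),$$
so $\mathsf C\le\mathsf G/2$. Each $i$ has a neighbor $j$, for which $G_{ij}\ge\beta P_{ij}C_{jj}\ge\beta_0(1-\bar\theta^2)/D$. Independence of the blocks now yields
$$n(s-v)=2^{-k}\sum_{i\ne j}\big(2C_{ij}^k-G_{ij}^k-G_{ji}^k\big)\le-2^{-k}\mathsf G\le-n\delta . \tag{6}$$

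*The actual process.* Trace each value back, through successive acts of copying, to the fresh choice it came from. This *lineage* moves according to $P$ and survives each step with probability $\beta$.

Let $\varphi_i$ and $\psi_j$ be bounded by 2, and each determined by the randomness on $4k$ lineages, starting from $i$ and from $j$ respectively. Explore those of $i$ first. Those of $j$ can be coupled with an independent copy until they touch a site already explored. So $|\operatorname{Cov}(\varphi_i,\psi_j)|$ is at most 8 times the probability that two independent families of lineages share a site.

Two given lineages share a site after $r$ and $r'$ steps with probability at most $\beta^{r+r'}\sum_l(P^r)_{il}(P^{r'})_{jl}$. Summed over $j$, this is at most $D\beta^{r+r'}$. Therefore
$$\sum_{j:\ \operatorname{dist}(i,j)>\rho}|\operatorname{Cov}(\varphi_i,\psi_j)|\le8(4k)^2D\sum_{r+r'>\rho}\beta_1^{r+r'} . \tag{7}$$
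This tends to zero as $\rho\to\infty$, uniformly in $n$ and $\ell$. The same bound holds for independent blocks.

There are at most $(D+1)^\rho$ remaining people $j$. We obtain independent blocks from the actual process by giving each block its own independent past. This changes $f_m(Y_i)$ only if one of its lineages leaves its block, which has probability at most $4k\beta_1^{\ell-1}$. Choosing first $\rho$ and then $\ell$ large puts $V$ and $\Sigma$ within $\delta/8$ of $vI$ and $sI$ in operator norm. The choice is uniform in $n$, $\beta$, the network and the $\theta_i$. By (6),
$$\|V\|,\|\Sigma\|\le4+\delta/8<5,\qquad\operatorname{tr}\Sigma\le\operatorname{tr}V-3M\delta/4 .$$

*Power.* Pass to a subsequence on which $V$ and $\Sigma$ converge, and use the same letters for the limits. Replace each $f_m(Y_i)$ by zero when one of its lineages takes more than $\rho'$ steps. The truncated vectors have a dependency graph of bounded degree, so the central limit theorem and the law of large numbers apply to them.

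Apply (7) to the discarded parts, and bound their covariances within distance $\rho$ by $16k\beta_1^{\rho'}$. The variance of their normalized sum then tends to zero as $\rho'\to\infty$, uniformly in $n$. Hence $U\Rightarrow\mathcal N(0,\Sigma)$, and $\hat V\to V$ in probability.

In the limit, failing to reject requires $|U|^2\ge\operatorname{tr}\Sigma+M\delta/4$. This has probability at most $50M/(M\delta/4)^2\le\alpha$. ∎

## 5 Conclusion: Towards Longer Studies

Shalizi and Thomas were right that ignoring the network leaves some evidence of contagion, and right to doubt that it leaves much. In the copying models studied here, the evidence consists of totals that are steadier than independent people could make them. On nomination networks it reaches a ceiling as people are added, and grows as waves are added. The worst-case wait is logarithmic in the audience of those being copied, because many followers of one leader look like independent people responding to a common cause.

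The results have definite limits. The lower bounds concern tests valid under arbitrary tie formation and arbitrary individual dynamics, so an investigator who can defend a model of either may do better. The tests rely on traits being independent draws, since a population assembled by quota can also have unusually steady totals. The power calculations assume simultaneous updating, and we have not treated the one-at-a-time rule. They take the population to infinity first, and we have not bounded how large it must be. The number of waves in Theorem 4 is not optimized.

Within those limits, the random-halves proposal can be improved to a test with power close to one and a study length independent of population size. For nomination networks, Theorem 2 shows that the worst-case length cannot be reduced to leading order by any valid test.
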